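# The Exact Minimax Gain from Enveloping a Gaussian Time Series Mean, and Limits of Model-Free Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook and Zhang (2015) proposed that an asymptotically normal estimator may be improved by enveloping the parameter with respect to the estimator's asymptotic covariance. We study how much this principle can deliver, in fixed dimension, with known envelope dimension and simple material eigenvalues. For the mean of a stationary Gaussian series whose spectral density has smoothness $s>1/2$ at zero, we find the local asymptotic minimax gain over the sample mean, including its constant, which is a least Fisher information. The gain is of order $n^{-1/(2s+1)}$ for a fixed mean, and becomes first order when the mean is of size $n^{-1/(4s+2)}$. For a fixed mean and at least three immaterial directions, one estimator attains the optimal order for every such $s$ and loses only $O(1/n)$ if there is no envelope. For independent data we prove two impossibility results. No function of the sample mean and covariance can gain locally at a normal distribution without losing at another distribution with the same envelope. In quantile regression, under standard density conditions, the envelope restriction leaves the efficiency bound unchanged.

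**Key Words:** Fisher information; Long-run covariance; Quantile regression; Second-order minimaxity.

# 1 Introduction

Envelope methods seek to reduce estimative variation by exploiting a link between a parameter and a covariance matrix. Their most general formulation, due to Cook and Zhang (2015), starts from any estimator satisfying

$$\sqrt n(\widehat\phi-\phi)\Rightarrow N(0,V),\qquad \phi\in\mathbb R^p,\ V>0. \tag{1.1}$$

In this article we ask how much can be gained in that generality. Section 1.1 states the question, Section 1.2 illustrates the answer, and Section 1.3 reviews earlier work.

## 1.1 The constructive principle

The envelope $\mathcal E_V(\phi)$ is the smallest reducing subspace of $V$ that contains $\phi$. The constructive principle says that $\widehat\phi$ may be improved when this subspace has dimension $u<p$. Cook and Zhang proved efficiency statements when the envelope is known, and for likelihood-based regression with normal predictors. Their generic estimator requires a $\sqrt n$-consistent $\widehat V$, and they proved that it is $\sqrt n$-consistent.

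This leaves two questions. First, is a gain possible when $V$ cannot be estimated at the $\sqrt n$ rate? That is the usual situation with dependent data, and it also occurs in quantile regression. Second, when $\widehat V$ is $\sqrt n$-consistent, can some function of $(\widehat\phi,\widehat V)$ guarantee a gain?

## 1.2 A bivariate mean

Let $Y_1,\ldots,Y_n$ be bivariate Gaussian with mean $(\eta,0)^T$, $\eta\ne0$, and let $\overline Y$ have asymptotic covariance $\mathrm{diag}(\omega_1,\omega_2)$, $\omega_1\neq\omega_2$. Then $u=1$. Put $\sigma^2=\eta^2\omega_1\omega_2/(\omega_1-\omega_2)^2$. If the observations are known to be independent, enveloping lowers $n$ times the mean squared error by $\omega_2^2/(\omega_2+\sigma^2)$ in the limit.

Suppose instead that the series is stationary, with curvature bound $L$ on its spectrum at frequency zero, in the sense of (3.1) with $s=2$. Theorem 1 shows that the largest reduction that any estimator can guarantee locally is asymptotic to

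$$\frac{I}{\pi}\Big(\frac{2\pi}{nL^2}\Big)^{1/5}\frac{\omega_2^2}{\sigma^2},$$

where $I$ is an absolute constant between 0.99 and 1.58. The first-order gain disappears, however large the immaterial variation. A slowly vanishing gain remains, and it can be attained.

## 1.3 Overview of available results

Envelopes were introduced by Cook, Li and Chiaromonte (2010). Zhang and Mai (2018) and Eck (2020) developed dimension selection and model averaging in the setting (1.1), assuming a $\sqrt n$-consistent $\widehat V$. Eck noted that consistency gives no assurance of variance reduction. Ding et al. (2021) obtained gains in quantile regression by enveloping with respect to the predictor covariance, which is in general a different restriction.

When $(\widehat\phi,\widehat V)$ is jointly asymptotically normal and its joint covariance is available, efficient use of a smooth restriction is classical (Shapiro 1986; Klaassen and Susyanto 2016). Chen and Santos (2018) related first-order gains to tangent spaces, and our Proposition 2 applies that viewpoint. We know of no earlier minimax theory for envelopes when $V$ is estimable only at a nonparametric rate.

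Our proofs borrow several ideas. The link between minimax risk and least Fisher information comes from Brown (1971) and Bickel (1981), and its use for combining biased and unbiased estimators from Bickel (1984). Second-order minimax theory for other semiparametric problems is due to Golubev and Levit (1996) and Dalalyan, Golubev and Tsybakov (2006). Our smoothness class and kernel follow Sacks and Ylvisaker (1978), and the cosine estimators are of the kind studied by Müller (2007). The adaptive estimator builds on Stein (1981) and George (1986).

## 1.4 Organization and notation

Section 2 describes the envelope restriction locally. Section 3 contains the main results, on dependent data, and Section 4 treats independent data. Section 5 is a discussion. All proofs are in the Supplement.

Throughout, $p$ and $1\le u<p$ are fixed and known, and $q=p-u$. The index $i$ runs over $1,\ldots,u$ and the index $j$ over $u+1,\ldots,p$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The *gain* of an estimator $\widehat\mu$ of a mean $\mu$ is

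$$\Delta_n(\widehat\mu)=n\{\mathrm E|\overline Y-\mu|^2-\mathrm E|\widehat\mu-\mu|^2\}.$$

# 2 A local description of envelopes

Let $\mathcal M$ be the set of pairs $\theta=(\phi,V)$ with $V>0$ and $\dim\mathcal E_V(\phi)\le u$.

**Definition 1.** *A point $\theta_0=(\phi_0,V_0)$ is separated if $V_0$ has orthonormal eigenvectors $\gamma_1,\ldots,\gamma_p$ with eigenvalues $\omega_1,\ldots,\omega_p>0$, where $\omega_1,\ldots,\omega_u$ are simple and $\phi_0=\sum_i\eta_i\gamma_i$ with every $\eta_i\ne0$.*

Near such a point we use coordinates in this basis. For $V$ near $V_0$, let $Q(V)$ project onto the orthogonal complement of the $u$ perturbed eigenvectors, and put $c_j(\phi,V)=\gamma_j^TQ(V)\phi$. The envelope dimension is the number of eigenspaces onto which $\phi$ has a nonzero projection (Cook et al. 2010). Hence $\mathcal M$ is locally the zero set of the smooth map $c$. First-order perturbation of the eigenvectors gives its derivative at $\theta_0$:

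$$c_j'(a,B)=a_j-\sum_i\frac{\eta_iB_{ij}}{\omega_i-\omega_j}. \tag{2.1}$$

Define

$$\sigma_j^2=\sum_i\frac{\eta_i^2\omega_i\omega_j}{(\omega_i-\omega_j)^2},\qquad w_j=\frac{\omega_j^2}{\sigma_j^2}.$$

For independent normal observations with sample covariance $S$, regressing $\overline Y$ on $c(\overline Y,S)$ gives the familiar asymptotic gain

$$\sum_j\frac{\omega_j^2}{\omega_j+\sigma_j^2}. \tag{2.2}$$

If the envelope were known, the gain would be $\sum_j\omega_j$.

# 3 Envelopes for dependent data

## 3.1 The exact minimax gain

Let $Y_1,\ldots,Y_n\in\mathbb R^p$ be stationary and Gaussian, with mean $\mu$ and

$$\mathrm{cov}(Y_{t+k},Y_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)\,d\lambda .$$

Fix $s>1/2$, $L>0$ and $M\ge0$, and put $s_0=\min(s,1)$. Let $\mathcal F$ consist of the spectral densities with $V=f(0)>0$ and

$$\big|V^{-1/2}\{\mathrm{Re}f(\lambda)-V\}V^{-1/2}\big|\le L|\lambda|^s,\qquad \|\mathrm{Im}f(\lambda)\|\le M|\lambda|^{s_0}. \tag{3.1}$$

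Then $\overline Y$ satisfies (1.1). Every stationary vector ARMA spectrum with $V>0$ satisfies (3.1) with $s=2$ and suitable $L,M$.

We allow the size of the mean to vary with $n$. Given $\varepsilon_n\in(0,1]$ and a set $\mathcal U$ of pairs, let

$$\Theta_n(\mathcal U)=\{(\mu,f):f\in\mathcal F,\ (\mu/\varepsilon_n,f(0))\in\mathcal U\cap\mathcal M\},$$

$$h_n=\Big(\frac{2\pi}{nL^2}\Big)^{1/(2s+1)},\qquad \nu_n=\frac{h_n}{\pi\varepsilon_n^2}.$$

A fixed mean corresponds to $\varepsilon_n=1$, so that $\nu_n\to0$.

The constant comes from a finite-dimensional Gaussian problem. For a grid $0<x_0<\cdots<x_J$ with $\ell_k=x_k-x_{k-1}$, observe

$$\xi_k=b_k+N+\ell_k^{-1/2}W_k\in\mathbb R^q,\qquad |b_k|\le x_k^s,\quad k=1,\ldots,J. \tag{3.2}$$

Here the $W_k$ are standard normal, $N$ is centered normal with covariance $\mathrm{diag}(v_j)$, $v_j=\nu\omega_j/\sigma_j^2$, and all are independent. The vector $\xi_k$ represents the apparent violation of the envelope restriction in the $k$th frequency band. The bias in that band is $b_k$, and $N$ is the error due to $\overline Y$. Write $\partial_j=\sum_k\partial/\partial\xi_{kj}$.

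**Definition 2.** *For separated $\theta$ and $\nu\ge0$, let*

$$\mathcal I(\theta,\nu)=\sup_{\text{grids}}\ \sup_G\ \min_b\ \sum_jw_j\,\mathrm E_b\{2\partial_jG_j(\xi)-G_j(\xi)^2\},$$

*where the functions $G_j$ are smooth with compact support.*

On each grid this is a least weighted Fisher information over distributions of $b$ (Lemma 2).

**Theorem 1.** *Assume the Gaussian model (3.1) with $s>1/2$, and let $\nu_n\to\nu\in[0,\infty)$.*

1. *For every separated $\theta_0$ and every neighborhood $\mathcal U$ of it,*
$$\limsup_n\ \nu_n^{-1}\sup_{\widehat\mu}\inf_{\Theta_n(\mathcal U)}\Delta_n(\widehat\mu)\le\mathcal I(\theta_0,\nu),$$
*where the supremum is over all estimators.*

2. *For every compact set $\mathcal K$ of separated points there are estimators $\widehat\mu_n$, depending on $\mathcal K$, $\mathcal F$ and $(\varepsilon_n)$, such that*
$$\liminf_n\ \inf_{\Theta_n(\mathcal K)}\{\nu_n^{-1}\Delta_n(\widehat\mu_n)-\mathcal I(\theta,\nu)\}\ge0,\qquad\theta=(\mu/\varepsilon_n,V).$$

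The constant has explicit bounds. Define

$$\iota(a)=\frac s{s+1}\Big\{\frac{a(s+1)(2s+1)}s\Big\}^{1/(2s+1)}.$$

Let $a_+=4\zeta_q^2/q$, where $\zeta_q$ is the first positive zero of the Bessel function of order $q/2-1$. Let $a_-=q$ if the immaterial eigenvalues $\omega_j$ are all equal, and $a_-=1$ otherwise.

**Proposition 1.** *For separated $\theta$ and $\nu\ge0$,*

$$\sum_j\frac{\omega_j^2}{\nu\omega_j+\sigma_j^2/\iota(a_-)}\ \le\ \mathcal I(\theta,\nu)\ \le\ \sum_j\frac{\omega_j^2}{\nu\omega_j+\sigma_j^2/\iota(a_+)}.$$

After multiplication by $\nu_n$, each bound is asymptotically (2.2) with the covariance estimated from a fraction $\iota\nu_n$ of the observations. For $q=1$ we have $a_+=\pi^2$, which gives the numbers in Section 1.2. For equal immaterial eigenvalues the ratio of the bounds tends to one as $q\to\infty$, since $\zeta_q\sim q/2$.

**Corollary 1.** *In the setting of Theorem 1, the local minimax gain is of exact order $n^{-1/(2s+1)}\varepsilon_n^{-2}$. It tends to zero if $n^{1/(4s+2)}\varepsilon_n\to\infty$. If instead $\nu>0$, its limit $\nu\mathcal I(\theta,\nu)$ lies strictly between $0$ and $\sum_j\omega_j$, and tends to $\sum_j\omega_j$ as $\nu\to\infty$.*

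For a fixed mean, therefore, no estimator has a locally uniform first-order gain over $\overline Y$. This conclusion extends to any class of processes that contains the Gaussian ones above.

## 3.2 Unknown smoothness and a doubtful envelope

The estimators in Theorem 1 use $s$ and $L$ and rely on the envelope restriction. When $q\ge3$, both requirements can be removed at the cost of a constant factor.

For $1\le m<n$ put $\lambda_m=\pi m/n$ and

$$y_m=\sqrt{2/n}\sum_{t=1}^n\cos\{\lambda_m(t-1/2)\}\,Y_t .$$

These transforms do not depend on $\mu$. Cover a compact set $\mathcal K$ of separated points by finitely many small balls centered in $\mathcal K$. Take smooth functions $\chi_l\ge0$, each supported in one ball, whose sum is at most one and equals one near $\mathcal K$. Extend the map $c$ of each center, from a concentric ball three times as large, to a smooth map with compact support.

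**Algorithm 1.** The multiscale envelope estimator.

1. For each $n_k=2^k\in[\sqrt n,n/\log n]$, compute $\widehat V_k=n_k^{-1}\sum_{m\le n_k}y_my_m^T$. Let $\widehat V$ be the first of these.
2. For each center $l$, put $D_{kj}=c_j(\overline Y,\widehat V_k)/\omega_j$ and
$$F(z)=\sum_kn_k^{-1/8}\big(n_k^{-1}+|D_k+z|^2\big)^{-1/4},\qquad \Phi^l=\sum_j\frac{\partial\log F}{\partial z_j}(0)\,\gamma_j .$$
3. Return $\widehat\mu=\overline Y+(2/n)\sum_l\chi_l(\overline Y,\widehat V)\Phi^l$.

**Theorem 2.** *Let $q\ge3$, and let the balls be sufficiently small, depending only on $\mathcal K$. For every $s>1/2$, $L$, $M$ and compact set $\mathcal C\supset\mathcal K$ of pairs with $V>0$, there are $C_1,C_2>0$ such that, for all large $n$ and all Gaussian series with $f\in\mathcal F$, Algorithm 1 satisfies*

$$\Delta_n\ge-C_1/n\quad\text{if }(\mu,V)\in\mathcal C,\qquad\quad \Delta_n\ge C_2\,n^{-1/(2s+1)}\quad\text{if }(\mu,V)\in\mathcal K .$$

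The first inequality needs no envelope structure. By Theorem 1 the order in the second is optimal, so adaptation costs no logarithmic factor.

# 4 Envelopes for independent data

## 4.1 Moment-based estimation

For a mean, the generic estimators of Cook and Zhang (2015), Zhang and Mai (2018) and Eck (2020) are functions of $(\overline Y,S)$. We consider all such functions at once.

Let $P$ have mean $\mu_0$ and covariance $V_0$. For $Y\sim P$, let $P_{\mu,V}$ be the law of $\mu+V^{1/2}V_0^{-1/2}(Y-\mu_0)$. Let $\Delta_n(\widehat\mu;P,R)$ be the infimum of the gain under independent sampling from $P_{\mu,V}$, over $(\mu,V)\in\mathcal M$ within distance $R/\sqrt n$ of $(\mu_0,V_0)$.

**Theorem 3.** *Let $(\mu_0,V_0)$ be separated, $P_0=N(\mu_0,V_0)$ and $0<\kappa<1$. There is a distribution $P_1$ with the same mean and covariance, and all moments finite, such that*

$$\lim_{R\to\infty}\limsup_n\ \sup_{\widehat\mu}\{\kappa\,\Delta_n(\widehat\mu;P_0,R)+\Delta_n(\widehat\mu;P_1,R)\}\le0,$$

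*where the supremum is over all measurable functions of $(\overline Y,S)$.*

A local gain of $g$ at the normal distribution thus forces a local worst-case loss of at least $\kappa g$ at $P_1$, where the envelope model is equally correct. A guarantee requires further information, such as the third and fourth moments used by the classical constrained estimator.

## 4.2 Nondifferentiable covariances

Consider independent sampling from $P$, with $(\phi(P),V(P))$ separated. Let $\mathcal A$ be a vector space whose finite-dimensional subspaces index, near zero, submodels through $P$. Assume that these submodels are differentiable in quadratic mean with linear score map $a\mapsto S(a)$. Assume also that $(\phi,V)$ is continuously differentiable on each, with derivative given by a linear map $(\dot\phi,\dot V)$ on $\mathcal A$. The map $\dot V$ need not be continuous in the score.

Let $\mathcal T$ be the closure of $S(\mathcal A)$ in $L^2(P)$, and suppose that $\dot\phi(a)=\mathrm E\{\psi S(a)\}$ with the components of $\psi$ in $\mathcal T$. Put $\dot c=c'(\dot\phi,\dot V)$ and

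$$\mathcal G=\{g\in\mathcal T:\text{ for some }v\in\mathbb R^q,\ \mathrm E\{gS(a)\}=v^T\dot c(a)\text{ for all }a\}.$$

**Proposition 2.** *If $\dot c$ maps onto $\mathbb R^q$, every estimator that is regular in the envelope model has asymptotic covariance at least $\mathrm{var}(\psi-\Pi_{\mathcal G}\psi)$, where $\Pi_{\mathcal G}$ is orthogonal projection onto $\mathcal G$.*

Now let $Y=\beta^TX+e$, where $e$ has conditional $\alpha$-quantile zero and conditional density $f(e|x)$, and the distribution is otherwise unknown. The usual quantile regression estimator has

$$V=\alpha(1-\alpha)J^{-1}\Sigma J^{-1},\qquad J=\mathrm E\{f(0|X)XX^T\},\quad\Sigma=\mathrm E(XX^T).$$

**Corollary 2.** *Suppose that $X$ is bounded and that no nonzero quadratic form in $X$ vanishes almost surely. Suppose that $f$ is bounded, absolutely continuous in $e$ with $\mathrm E(\partial_ef/f)^2<\infty$, and bounded away from zero near $e=0$, uniformly in $x$. If $(\beta,V)$ is separated, the efficiency bound for $\beta$ under $\dim\mathcal E_V(\beta)\le u$ is*

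$$\alpha(1-\alpha)\big[\mathrm E\{f(0|X)^2XX^T\}\big]^{-1}.$$

This is the unrestricted bound of Newey and Powell (1990). It equals $V$ when $f(0|x)$ is constant, and then no regular estimator improves on the usual one.

# 5 Discussion

The value of an envelope depends on how well the covariance can be estimated and on how its error is related to that of the estimator. For a Gaussian time series mean, Theorem 1 determines this value exactly. Because $h_n$ decreases slowly, the gain can remain appreciable in large samples when the immaterial variation is large.

Our results do not conflict with the efficiency propositions of Cook and Zhang (2015). They show that those propositions do not extend to the generality of (1.1).

We have not treated growing dimension, unknown $u$, or coincidence of material and immaterial eigenvalues. Attainment in Theorems 1 and 2 is proved only for Gaussian series. We have no closed form for $\mathcal I$ beyond the bounds in Proposition 1.

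# Supplement: Proofs and Technical Details

We drop the subscript $n$ from $h_n$ and $\varepsilon_n$, and put $\rho=Lh^s$. Then

$$n\rho^2=2\pi/h,\qquad n\varepsilon^2\rho^2=2/\nu_n,\qquad \rho^2=o(h),$$

where the last relation uses $s>1/2$.

At a separated point let $\tau_j=\sqrt2/\sigma_j$, so that $\omega_j^2\tau_j^2=2w_j$. Let $E_j$ be the symmetric matrix whose $(i,j)$ and $(j,i)$ entries are $\eta_i\sqrt{\omega_i\omega_j}/\{\sqrt2\sigma_j(\omega_i-\omega_j)\}$ for $i\le u$, and whose other entries are zero. The $E_j$ are orthonormal, and (2.1) becomes

$$\tau_jc_j'(a,V_0^{1/2}BV_0^{1/2})=\tau_ja_j-\langle E_j,B\rangle . \tag{S.1}$$

We write $T_n(f)$ for the block Toeplitz matrix with symbol $f$. It is the covariance of the stacked observations.

## A Preliminary lemmas

For a random pair $(Z,U)$ define

$$\mathcal B(Z|U)=\mathrm E|\mathrm E(Z|U)|^2=\max_g\mathrm E\{2Z^Tg(U)-|g(U)|^2\}.$$

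Taking $g=\sqrt n(\overline Y-\widehat\mu)$ shows that, under any prior, the average gain of an estimator based on $U$ is at most $\mathcal B\{\sqrt n(\overline Y-\mu)|U\}$.

**Lemma 1.** *Suppose that two laws of $(Z,U)$ are within total variation distance $\delta$, and that $\mathrm E|Z|^4\le K$ under both. Then their values of $\mathcal B$ differ by at most a function of $(\delta,K)$ that tends to zero with $\delta$.*

*Proof.* Truncating $Z$ at radius $R$ changes $\mathcal B^{1/2}$ by at most $K^{1/2}/R$. After truncation the maximum can be restricted to $|g|\le R$, and the integrand is then bounded by $3R^2$. ∎

For a distribution $H$ of $b$ in (3.2), let $p_H$ be the marginal density of $\xi$, and put $I_j(H)=\int(\partial_jp_H)^2/p_H$.

**Lemma 2.** *On a fixed grid, the value in Definition 2 equals $\inf_H\sum_jw_jI_j(H)$, and $H$ may be restricted to have finite support. If $\nu>0$, then $I_j(H)=\mathcal B(N_j|\xi)/v_j^2$. For fixed $\nu$, $\mathcal I$ is continuous on the separated points.*

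*Proof.* The objective averaged over $H$ is concave in $G$, and is linear and weakly continuous on the compact convex set of distributions $H$. Fan's (1953) theorem allows the supremum and minimum to be interchanged. Integration by parts gives

$$\sup_{G_j}\int(2\partial_jG_j-G_j^2)\,p_H=I_j(H).$$

The densities $p_H$ have a common Gaussian bound, and their scores are $O(1+|\xi|)$ uniformly in $H$. So $I_j$ is weakly continuous, and finite supports suffice.

Integration by parts in $N_j$ gives $\mathrm E(N_j|\xi)=-v_j\partial_j\log p_H$, which is the second assertion.

The pairs $(w_j,v_j)$ are continuous in $\theta$, up to order. For fixed $(v_j)$, $\mathcal I$ is increasing and homogeneous of degree one in the positive weights $(w_j)$. It is finite by Section B, which uses only the first assertion, and hence continuous in the weights. If $\nu=0$, every $v_j$ is zero. If $\nu>0$, the second assertion and Lemma 1 show that $I_j(H)$ is continuous in $(v_j)$, uniformly over grids and $H$. ∎

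**Lemma 3.** *Let $\widehat V$ be the average of $y_my_m^T$ over $n_1$ indices $m\le n_2=o(n)$. The following hold uniformly over $f\in\mathcal F$ with $V$ in a compact set of positive definite matrices.*

1. *The covariance of $(y_1,\ldots,y_{n_2})$ differs from $I\otimes V$ by $O\{(n_2/n)^{s_0/2}\}$ in operator norm.*
2. *If the frequencies used are at most $xh$, with $x$ fixed, then $|V^{-1/2}(\mathrm E\widehat V-V)V^{-1/2}|\le\rho\{x^s+o(1)\}$.*
3. *For each unit vector $\gamma$ there is a directional derivative $\mathcal D_\gamma$ on the sample space such that*
$$n\,\mathrm E\{\gamma^T(\overline Y-\mu)g\}=\mathrm E\,\mathcal D_\gamma g$$
*for all smooth $g$ with polynomially bounded derivatives. It satisfies $\mathcal D_\gamma\overline Y=V\gamma+O(n^{-1/2})$ and $|\mathcal D_\gamma\widehat V|\le C(\mathrm{tr}\,\widehat V/n_1)^{1/2}$.*

*Proof.* By (3.1), $\|f(\lambda)-V\|\le C|\lambda|^{s_0}$.

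(1) The cosine vectors are orthonormal eigenvectors of the discrete Neumann Laplacian, with eigenvalues $4\sin^2(\lambda_m/2)$. A unit vector $z$ in the span of the first $n_2$ of them has $|z_1|^2,|z_n|^2\le2n_2/n$. Extended by zero, it therefore satisfies $\sum_t|z_{t+1}-z_t|^2\le Cn_2/n$. Parseval's identity gives $\int\lambda^2|\widehat z|^2\le Cn_2/n$, and Jensen's inequality gives $\int|\lambda|^{s_0}|\widehat z|^2\le C(n_2/n)^{s_0/2}$. The same holds for $\mathbb R^p$-valued $z$, and this bounds $|z^TT_n(f-V)z|$.

(2) Let $z$ be the $m$th cosine vector. Then $|\widehat z|^2/(2\pi)$ is an even probability density, and $\mathrm E(y_my_m^T)$ is the corresponding average of $\mathrm{Re}f$. Summing the geometric series gives $|\widehat z(\lambda)|^2\le C_\delta/(n\lambda^2)$ for $|\lambda|>(x+\delta)h$. The standardized bias is thus at most

$$L(x+\delta)^sh^s+\frac{C_\delta}n\int_{\delta h}^\pi\lambda^{s-2}\,d\lambda=\rho\{(x+\delta)^s+o(1)\}.$$

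Now let $\delta\to0$.

(3) Gaussian integration by parts gives the identity, with direction

$$T_n(f)(1\otimes\gamma)=1\otimes V\gamma+r,\qquad |r|^2\le C\int_{-\pi}^\pi|\lambda|^{2s_0-2}\,d\lambda<\infty. \tag{S.2}$$

The bound on $r=T_n(f-V)(1\otimes\gamma)$ follows from Parseval's identity. A constant shift leaves every $y_m$ unchanged, and the Cauchy–Schwarz inequality bounds the effect of $r$ on $\overline Y$ and $\widehat V$. ∎

We also use a standard fact, which follows by diagonalizing the characteristic function. Consider centered quadratic forms in a standard Gaussian vector, whose matrices tend to zero in operator norm and whose covariances converge. They are jointly asymptotically normal, and asymptotically independent of any fixed number of linear forms with bounded variance.

## B Proposition 1

Put $B=(s+1)(2s+1)/s$, $x_*=(aB)^{1/(2s+1)}$ and $K(x)=\{1-(x/x_*)^s\}_+$ for $x>0$. Direct integration gives

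$$\int K=\iota(a)=\int K^2+\frac{x_*}B,\qquad \frac1a\Big(\int Kx^s\Big)^2=a\,x_*^{-2s}=\frac{x_*}B. \tag{S.3}$$

*Lower bound.* Take $a=a_-$ and $T_j=\sum_k\ell_kK(x_k)\xi_{kj}/\sum_k\ell_kK(x_k)$, so that $\partial_jT_j=1$. As the grid fills $(0,x_*)$,

$$\mathrm E\,T_j^2=v_j+\iota(a)^{-2}\Big(\int K^2+m_j^2\Big)+o(1),\qquad \sum_jm_j^2\le\Big(\int Kx^s\Big)^2+o(1),$$

uniformly in $b$, where $m_j=\sum_k\ell_kK(x_k)b_{kj}$. By (S.3), $\mathrm E\,T_j^2\le v_j+1/\iota(a)+o(1)$. This holds for each $j$ if $a=1$. It holds on average over $j$ if $a=q$, and in that case $w_j$ and $v_j$ do not depend on $j$. The choice $G_j=T_j/\{v_j+1/\iota(a)\}$, smoothly truncated, gives $\mathcal I\ge\sum_jw_j/\{v_j+1/\iota(a)\}$.

*Upper bound.* Take $a=a_+$. Let the density of $t\in\mathbb R^q$ be the squared first Dirichlet eigenfunction of the ball of radius $x_*^s$. Its Fisher information in each coordinate is $ax_*^{-2s}$. On any grid let $H$ be the law of $b_k=-\{1-K(x_k)\}t$, which satisfies $|b_k|\le x_k^s$.

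First omit $N$. Shift every $\xi_k$ by $z$, and reveal $t-z$ as well as the data. The mean of $\xi_k$ is then $K(x_k)z-\{1-K(x_k)\}(t-z)$. So the information about $z_j$ is

$$\sum_k\ell_kK(x_k)^2+ax_*^{-2s}\le\iota(a),$$

and discarding $t-z$ cannot increase it.

Now restore $N$, if $\nu>0$. The score of the sum is the conditional expectation of any convex combination of the scores of its two independent terms. Optimizing the combination gives $I_j(H)\le\{v_j+1/\iota(a)\}^{-1}$. Lemma 2 completes the proof. ∎

## C Theorem 1, part 2

Fix $\delta>0$ and $\theta_0\in\mathcal K$. Choose a grid and $G$ that attain $\mathcal I(\theta_0,\nu)$ to within $\delta$. Extend $c$ from a neighborhood of $\theta_0$ to a smooth map with compact support. Let $\widehat V_k$ average $y_my_m^T$ over $x_{k-1}h<\lambda_m\le x_kh$. The number of terms is asymptotic to $2\ell_k/\rho^2$. Define

$$\widehat\xi_{kj}=\frac{\tau_j}\rho\,c_j(\overline Y/\varepsilon,\widehat V_k),\qquad g=\frac1{n\varepsilon\rho}\sum_j\omega_j\tau_jG_j(\widehat\xi)\,\gamma_j .$$

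Take any sequence in $\Theta_n(\mathcal K)$ with $(\mu/\varepsilon,V)\to\theta$, where $\theta$ is near $\theta_0$. By Lemma 3(2), along a subsequence

$$\rho^{-1}V^{-1/2}(\mathrm E\widehat V_k-V)V^{-1/2}\to B_k,\qquad|B_k|\le x_k^s .$$

By Lemma 3(1) and the fact on quadratic forms, the matrices $\rho^{-1}V^{-1/2}(\widehat V_k-V)V^{-1/2}$ converge to independent symmetric Gaussian matrices. The $k$th has mean $B_k$ and covariance $1/\ell_k$ times the identity in the Frobenius inner product. They are asymptotically independent of $(\overline Y-\mu)/(\varepsilon\rho)$, whose limit is $N(0,\nu V/2)$.

Since $c(\mu/\varepsilon,V)=0$, the delta method shows that $\widehat\xi$ has a Gaussian limit, which depends continuously on $(\theta,B_1,\ldots,B_J)$. At $\theta=\theta_0$, (S.1) identifies this limit as (3.2) with $b_{kj}=-\langle E_j,B_k\rangle$. Orthonormality of the $E_j$ gives $|b_k|\le x_k^s$.

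By Lemma 3(3), the gain of $\overline Y-g$ is

$$\frac{\nu_n}2\sum_j\mathrm E\big[2\omega_j\tau_j\,\varepsilon\rho\,\mathcal D_{\gamma_j}\{G_j(\widehat\xi)\}-\omega_j^2\tau_j^2G_j(\widehat\xi)^2\big].$$

The same lemma shows that $\varepsilon\rho\,\mathcal D_{\gamma_j}\widehat\xi_{kj'}$ converges in $L^1$ to $\tau_{j'}\,\partial_\phi c_{j'}(\theta)V\gamma_j$. At $\theta_0$ this equals $\tau_j\omega_j$ if $j'=j$, and zero otherwise.

Since $G$ and its derivatives are bounded, the gain divided by $\nu_n$ converges to a continuous function of $(\theta,B_1,\ldots,B_J)$. At $\theta_0$ this function is $\sum_jw_j\mathrm E_b(2\partial_jG_j-G_j^2)$. By compactness of the set of $B_k$ and continuity of $\mathcal I$, it is at least $\mathcal I(\theta,\nu)-2\delta$ throughout a neighborhood of $\theta_0$.

Cover $\mathcal K$ by finitely many such neighborhoods, with corrections $g_l$. Take subordinate smooth $\chi_l\ge0$ whose sum is at most one and equals one near $\mathcal K$. Let $\widehat V$ be the band average over $(h,2h]$, and put

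$$\widehat\mu=\overline Y-\sum_l\chi_l(\overline Y/\varepsilon,\widehat V)\,g_l .$$

By convexity, $|\sum_l\chi_lg_l|^2\le\sum_l\chi_l|g_l|^2$. The weights converge in probability to $\chi_l(\theta)$, and their derivatives contribute $O(\nu_n\rho)$ to the gain. Along every sequence considered above, the normalized gain therefore has lower limit at least $\mathcal I(\theta,\nu)-2\delta$. Compactness makes this uniform, and a diagonal choice of $\delta\to0$ finishes the proof. ∎

## D Theorem 1, part 1

**The prior.** Fix $\delta>0$ and a geometric grid $x_k=x_0(1+\delta)^k$. In this section compute $h$, $\rho$, $\nu_n$ and $\nu$ with $L'=L(1+\delta)^{-s-1}$ in place of $L$. This multiplies $\nu_n$ by a constant that tends to one with $\delta$. The last step of the proof of Lemma 2 shows that the effect on $\mathcal I$ also vanishes as $\delta\to0$.

By Lemma 2, choose a finitely supported $H$ with

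$$\sum_jw_jI_j(H)\le\mathcal I(\theta_0,\nu)+\delta .$$

Draw $b$ from $H$. Independently draw $a\in\mathbb R^p$ from the product $\varpi$ of squared cosine densities on $[-R,R]$, where $R=x_J^s/(2|\tau|)$. Each coordinate of $a$ has Fisher information $\pi^2/R^2$. Put

$$\mu=\varepsilon(\phi_0+\rho a),\qquad V=V_0+\rho V_0^{1/2}\Big(\sum_jt_jE_j\Big)V_0^{1/2},$$

where $t=t(a)$ solves $c(\mu/\varepsilon,V)=0$. By (S.1) and the implicit function theorem, $t_j=\tau_ja_j+O(\rho)$, with the same error bound for first derivatives.

Call $x_{k-1}h<|\lambda|\le x_kh$ band $k$. Add a band $0$, namely $|\lambda|\le x_0h$, with $\ell_0=x_0$ and $b_0=0$. With $z_{kj}=t_j+b_{kj}$, define

$$f(\lambda)=V_0+\rho V_0^{1/2}\Big(\sum_jz_{kj}E_j\Big)V_0^{1/2}\quad\text{on band }k,$$

and $f=V_0$ elsewhere.

The left side of the first inequality in (3.1) is $\rho|b_k|\{1+O(\rho)\}$ on band $k$. Outside the bands it is $\rho|t|\{1+O(\rho)\}$. We have $|b_k|\le(1+\delta)^sx_{k-1}^s$ for $k\ge1$, $|t|\le x_J^s/2+o(1)$, and $\rho(|\lambda|/h)^s=L'|\lambda|^s$. Hence the prior is supported on $\Theta_n(\mathcal U)$ for large $n$. It remains to bound

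$$\mathcal B_n=\mathcal B\{\sqrt n(\overline Y-\mu)|Y\}.$$

**Likelihood expansion.** Let $e$ stack the vectors $V_0^{-1/2}(Y_t-\mu)$. Its covariance is $I+A$, where

$$A=\sum_{k,j}z_{kj}A_{kj},\qquad A_{kj}=\rho\,T_n(1_{\text{band }k})\otimes E_j .$$

Here $\|A_{kj}\|\le\rho$. The Fejér kernel is concentrated at scale $1/n=o(h)$, so $\frac12\mathrm{tr}(A_{kj}A_{k'j'})$ tends to $\ell_k$ if $(k,j)=(k',j')$, and to zero otherwise.

Put $X_{kj}=(e^TA_{kj}e-\mathrm{tr}A_{kj})/(2\ell_k)$. These variables converge jointly to independent $N(z_{kj},1/\ell_k)$ variables. Expanding $\log\det(I+A)$ and $(I+A)^{-1}$ shows that the log-likelihood ratio against $A=0$ is

$$\sum_{k,j}\ell_k\big(z_{kj}X_{kj}-z_{kj}^2/2\big)+o_P(1). \tag{S.4}$$

Its derivative in $z_{kj}$ is $\ell_k(X_{kj}-z_{kj})+o_P(1)$. These statements hold under every bounded true value of $z$. The derivatives have bounded fourth moments, because they are centered Gaussian quadratic forms with bounded Frobenius norm.

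**The case $\nu=0$.** Let $m=(1\otimes I)^TT_n(f)^{-1}(Y-1\otimes\mu)$ be the score for $\mu$. The matrices $T_n(f)^{-1}$ are uniformly bounded, so (S.2) gives $\overline Y-\mu=Vm/n+O(1/n)$ in $L^2$. Since $V=V_0+O(\rho)$,

$$\sqrt n(\overline Y-\mu)=V_0m/\sqrt n+O(\rho)\quad\text{in }L^2, \tag{S.5}$$

and $\rho^2=o(\nu_n)$.

The derivative in $a_l$ of the joint log density of $(a,b,Y)$ is $\varepsilon\rho m_l+S_l+\partial\log\varpi/\partial a_l$, where $S_l$ arises from the covariance. Its conditional mean given $Y$ is zero, because $\varpi$ vanishes on the boundary of its support. Use this to replace $\mathrm E(m_l|Y)$ in (S.5), and apply Jensen's inequality to condition on $a$ as well. Since $\mathrm E(S_l|a)=0$,

$$\limsup_n\frac{\mathcal B_n}{\nu_n}\le\frac12\sum_{l=1}^p\omega_l^2\Big\{\limsup_n\mathcal B(S_l|a,Y)+\frac{\pi^2}{R^2}\Big\}.$$

Given $a$, the posterior of $b$ has finitely many weights, and they converge by (S.4). Thus $\mathrm E(S_j|a,Y)$ converges in law to $\tau_j$ times the score for $t_j$ in the mixture experiment

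$$X_k=t+b_k+\ell_k^{-1/2}W_k,\qquad k=0,\ldots,J.$$

That score has variance $x_0+I_j(H)$. For $l\le u$ the limit is zero. The fourth moment bound gives convergence of second moments, so

$$\limsup_n\frac{\mathcal B_n}{\nu_n}\le\sum_jw_j\{I_j(H)+x_0\}+\frac{\pi^2\,\mathrm{tr}V_0^2}{2R^2}.$$

Let $x_J\to\infty$, $x_0\to0$ and then $\delta\to0$.

**The case $\nu>0$.** The stacked mean now differs from $1\otimes\varepsilon\phi_0$ by a vector of bounded length. Since $\|A\|=O(\rho)$, its interaction with $A$ in the log-likelihood is $o_P(1)$. By (S.4), the experiments converge to the Gaussian shift experiment

$$Z=a+N^\circ,\qquad X_{kj}=\tau_ja_j+b_{kj}+\ell_k^{-1/2}W_{kj},$$

where $N^\circ\sim N(0,\nu V_0/2)$ is independent of the $W_k$.

The asymptotic representation theorem (van der Vaart 1998, Chapter 9) and Fatou's lemma show that the limiting Bayes risk is at least the Bayes risk in this experiment. The normalized risk of $\overline Y$ tends to $\mathrm{tr}V_0=(2/\nu)\mathrm E|N^\circ|^2$. Hence

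$$\limsup_n\mathcal B_n\le\frac2\nu\,\mathcal B(N^\circ|Z,\xi_0,\ldots,\xi_J),\qquad\xi_{kj}=X_{kj}-\tau_jZ_j .$$

The vector $\xi=(\xi_1,\ldots,\xi_J)$ has the form (3.2), with $N_j=-\tau_jN_j^\circ$.

Replace $Z$ by $a$, and replace $\xi_0=N+x_0^{-1/2}W_0$ by $x_0^{-1/2}W_0$. As $R\to\infty$ and $x_0\to0$, this changes the joint law with $(N^\circ,\xi)$ by $o(1)$ in total variation, uniformly over grids and $H$. Both replacements are independent of $(N^\circ,\xi)$. By Lemmas 1 and 2, the bound therefore becomes

$$\frac2\nu\sum_j\frac{v_j^2}{\tau_j^2}I_j(H)+o(1)=\nu\sum_jw_jI_j(H)+o(1).$$

Letting $\delta\to0$ completes the proof. ∎

Corollary 1 follows directly from Theorem 1 and Proposition 1.

## E Theorem 2

Fix a center and put

$$d_k^2=n_k^{-1}+|D_k|^2,\qquad \Lambda=\frac{\sum_kn_k^{-1/8}d_k^{-5/2}}{\sum_kn_k^{-1/8}d_k^{-1/2}}\le n .$$

For $a>0$ and $q\ge3$, the Laplacian of $(a+|z|^2)^{-1/4}$ is

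$$-\frac12(a+|z|^2)^{-5/4}\Big\{q-\frac{5|z|^2}{2(a+|z|^2)}\Big\}\le-\frac14(a+|z|^2)^{-5/4}.$$

Let $\partial_j=\sum_k\partial/\partial D_{kj}$. This calculation and the Cauchy–Schwarz inequality give

$$-\sum_j\partial_j\Phi_j-|\Phi|^2\ge\frac\Lambda4,\qquad |\Phi|^2+\sum_k\Big\|\frac{\partial\Phi}{\partial D_k}\Big\|\le C\Lambda, \tag{S.6}$$

where $C$ depends only on $q$. By Lemma 3(3) and convexity,

$$\Delta_n\ge\frac4n\sum_l\mathrm E\Big[\chi_l\Big(-\sum_j\mathcal D_{\gamma_j}\Phi^l_j-|\Phi^l|^2\Big)-\sum_j\Phi_j^l\,\mathcal D_{\gamma_j}\chi_l\Big].$$

Consider the event that every $(\overline Y,\widehat V_k)$ is within half the smallest ball radius of $(\mu,V)$. By Lemma 3(1) and Gaussian concentration, its complement has probability $O(n^{-a})$ for every $a$. The integrand is $O\{n(1+\max_k\mathrm{tr}\,\widehat V_k)\}$, so the complement is negligible.

On this event, $\chi_l>0$ implies that every $(\overline Y,\widehat V_k)$ lies in the doubled $l$th ball. By (2.1) and Lemma 3(3), $\mathcal D_{\gamma_j}D_k$ is then uniformly close to the $j$th unit vector, provided the ball is small and $n$ is large. The required radius depends only on the center. By (S.6), the expression in parentheses is at least $\Lambda_l/8$.

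A nonnegative function with bounded second derivatives satisfies $|\nabla\chi|^2\le C\chi$. So the last term is at most $C(\chi_l\Lambda_l)^{1/2}\le\chi_l\Lambda_l/16+C'$ in absolute value. Hence

$$\Delta_n\ge\frac1{4n}\sum_l\mathrm E(\chi_l\Lambda_l)-\frac{C_1}n, \tag{S.7}$$

which proves the first claim.

Now let $(\mu,V)\in\mathcal K$. Since $s>1/2$, for large $n$ the algorithm includes a size $n_*\in(nh,2nh]$. For every center whose tripled ball contains $(\mu,V)$ we have $c(\mu,V)=0$, and Lemma 3 gives $D_*=O_P(n_*^{-1/2})$. So there is $K\ge1$ such that, with probability at least $1/2$, $\sum_l\chi_l=1$ and $d_*^2\le K/n_*$ for every center with $\chi_l>0$.

The ratio $\Lambda$ is an average of the $d_k^{-2}$ with weights $n_k^{-1/8}d_k^{-1/2}$. The indices with $d_k^2\le K/n_*$ carry weight at least $K^{-1/4}n_*^{1/8}$. The other indices carry weight at most

$$\sum_kn_k^{-1/8}\min(n_k,n_*)^{1/4}\le Cn_*^{1/8}.$$

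Thus $\Lambda$ is at least a constant multiple of $n_*\asymp nh$, and (S.7) gives the second claim. ∎

## F Theorem 3

**Construction.** Use centered eigen-coordinates $y$. By (2.1), the influence function of $c_j(\overline Y,S)$ is $y_jL_j$, where

$$L_j=1-\sum_i\frac{\eta_iy_i}{\omega_i-\omega_j}.$$

Let $(Z,D)$ be the Gaussian limit of $\sqrt n\{\overline Y-\mu_0,\,c(\overline Y,S)\}$. Under $P_0$, $\mathrm{var}(D)=\mathrm{diag}(\omega_j+\sigma_j^2)$. The only nonzero cross-covariances are $\mathrm{cov}(Z_j,D_j)=\omega_j$.

Let $R_j$ be the reflection of $\mathbb R^u$ in the hyperplane $L_j=0$, so that $L_j\circ R_j=-L_j$. Let $W\sim N(0,\mathrm{diag}(\omega_i))$. For small $\delta>0$, define $P_*$ as follows.

- For each $j$, with probability $\delta$, set $(y_1,\ldots,y_u)=R_jW$ and $y_j=\pm\sqrt{\omega_j/\delta}$, with an independent fair sign. Set the other coordinates to zero.
- With the remaining probability, set every $y_j=0$. Draw $(y_1,\ldots,y_u)$ from the normal law that makes its overall mean zero and its overall covariance $\mathrm{diag}(\omega_i)$. This law exists when $\delta$ is small.

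Then $P_*$ has the same mean, covariance and $\mathrm{var}(D)$ as $P_0$, while $\mathrm{cov}(Z,D)$ has the opposite sign. Put

$$P_1=\tfrac12(1-\kappa)P_0+\tfrac12(1+\kappa)P_* .$$

The law of $D$ is the same under $P_0$ and $P_1$, and $\mathrm E_1(Z|D)=-\kappa\,\mathrm E_0(Z|D)$. Choose $P_0$ or $P_1$ with prior odds $\kappa:1$. Under this mixture, $\mathrm E(Z|D)=0$.

**The bound.** Let $T=\ker c'$, and take a chart $\theta(t)=\theta_0+t+O(|t|^2)$, $t\in T$, of $\mathcal M$. Independently draw $t$ uniformly from the ball of radius $R/2$ in $T$, and transform the chosen law to have parameter $\theta(t/\sqrt n)$. Put $U_n=\sqrt n\{(\overline Y,S)-\theta_0\}$. The expression in braces in the theorem is at most

$$(1+\kappa)\,\mathcal B\{\sqrt n(\overline Y-\mu)|U_n\}.$$

Both laws have a nondegenerate normal component. So the vector $(y,\mathrm{vech}\,yy^T)$ has nonsingular covariance, and its $(p+1)$-fold convolution has an absolutely continuous component. Under these conditions the central limit theorem holds in total variation (see Bally and Caramellino 2016).

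Given $t$, $U_n$ is the image of the normalized sum under a diffeomorphism that converges to translation by $t$, in $C^1$ on compact sets. Hence $(t,U_n)$ converges in total variation to $(t,t+\Xi)$, where $\Xi$ is Gaussian given the chosen law. The first block of $\Xi$ is $Z$, and $c'(\Xi)=D$. Also, $\sqrt n(\overline Y-\mu)$ is the first block of $U_n-t$, up to $O(n^{-1/2})$. By Lemma 1, the bound converges to $(1+\kappa)\mathcal B(Z|t+\Xi)$.

Observing $t+\Xi$ is equivalent to observing $(t+\Xi_T,D)$, where $\Xi_T$ is the projection of $\Xi$ onto $T$. As $R\to\infty$, the total variation distance between the laws of $(Z,t+\Xi_T,D)$ and $(Z,t,D)$ tends to zero. By Lemma 1 again, $\mathcal B(Z|t+\Xi)\to\mathcal B(Z|D)=0$. ∎

## G Proposition 2 and Corollary 2

*Proof of Proposition 2.* Let $a\in\ker\dot c$, and choose directions $a_j\in\mathcal A$ whose images under $\dot c$ form a basis. The implicit function theorem gives a path $ta+\sum_jo(t)a_j$ along which $c=0$. This path has score $S(a)$, so $S(\ker\dot c)$ is a linear tangent set of the envelope model.

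An element $g\in\mathcal T$ is orthogonal to this set exactly when $a\mapsto\mathrm E\{gS(a)\}$ vanishes on $\ker\dot c$. That means that this functional equals $v^T\dot c$ for some $v$, that is, $g\in\mathcal G$. The closure of the tangent set is therefore $\mathcal T\ominus\mathcal G$. The convolution theorem (van der Vaart 1998, Theorem 25.20) gives the bound. ∎

*Proof of Corollary 2.* Put $r(e)=\alpha-1\{e\le0\}$. Use directions $(b,a)$, where $b\in\mathbb R^p$ and $a(x,e)$ is bounded and continuous in $e$, with $\mathrm Ea=0$ and $\mathrm E(ar|X)=0$. In the corresponding submodel, the law of $(X,e)$ is tilted by $1+a$ and $Y=(\beta+b)^TX+e$. The score is $a-b^TX\partial_ef/f$.

These functions $a$ are dense among the square integrable functions with the same constraints. Indeed, after a bounded continuous approximation, the conditional constraint can be restored by subtracting a function of $x$ times a fixed bump on small positive $e$, divided by $f$. Subtracting a constant then restores the mean.

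Projecting $-X\partial_ef/f$ off this space gives the efficient score $Xf(0|X)r(e)/\{\alpha(1-\alpha)\}$. So $\mathrm{var}(\psi)$ is the stated matrix. It remains to show that $\dot c$ is onto and that $\mathcal G=\{0\}$.

Let $k$ be continuous with compact support, with $k(0)=1$ and zero integral on each half-line. For a symmetric matrix $K$ and small $\delta$, take $b=0$ and

$$a_\delta(x,e)=(x^TKx)\,k(e/\delta)/f(e|x).$$

This is an admissible direction, and its score has norm $O(\sqrt\delta)$. Along it, $\dot\Sigma=0$ and $\dot J=\mathrm E\{(X^TKX)XX^T\}$, whatever the value of $\delta$.

By the assumption on $X$, the map $K\mapsto\dot J$ is positive definite, so $\dot J$ ranges over all symmetric matrices. Writing $\dot J=JBJ$ gives $\dot V=-(BJV+VJB)$. This Lyapunov map is invertible because $JV$ has positive eigenvalues. Hence $\dot V$ ranges over all symmetric matrices, and by (2.1) $\dot c$ ranges over $\mathbb R^q$.

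If $g\in\mathcal G$ corresponds to $v$, then $v^T\dot c(0,a_\delta)=\mathrm E(ga_\delta)\to0$ as $\delta\to0$, for every $K$. The left side does not depend on $\delta$, so $v=0$ and $g=0$. ∎
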